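# Greed Is Hard to Predict: EXPTIME-Completeness of the Working Set of Greedy Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Started at zero on a sparse problem, greedy coordinate descent (GCD) often updates few coordinates outside the support of the solution. The coordinates it updates form its working set. We ask whether this set can be predicted more cheaply than by running the method. We consider Lasso and non-negative least squares problems with rational data, a strongly convex loss and a nondegenerate solution. GCD runs in exact arithmetic, with the GS-s rule or with the Δ-GS-s rule of Fang, Fan, Sun and Friedlander for any fixed rational $\Delta\in(0,1]$.

We prove that deciding whether the working set equals the support is EXPTIME-complete, already in a fixed dimension that depends on Δ. By contrast, the solution and the working set of the totally corrective method are computable in polynomial time. The hard instances are necessarily ill-conditioned: the working set is computable in time polynomial in the input size and the condition number $\kappa$. However, no multitape Turing machine computes it in time $\kappa^{a}\,\mathrm{poly}(\text{size})$ with $a<1$. Every upper bound on its size that is computable in that time is vacuous on some problems, of arbitrarily large dimension, whose working set has constant size. These lower bounds need no complexity-theoretic assumption.

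## 1 Introduction

We study the problem

$$
\min_{x\in\mathbb R^d}\ F(x):=f(x)+\sum_{i=1}^d g_i(x_i),\qquad f(x)=\tfrac12\|Ax-b\|_2^2, \tag{1}
$$

where either every $g_i$ is $\lambda|\cdot|$ (the Lasso) or every $g_i$ is the indicator of $[0,\infty)$ (non-negative least squares, NNLS).

[Fang et al., 2020] explain the speed of GCD on such problems through its *working set* $W$, the set of coordinates that it ever selects. Their convergence rates have $|W|$ in place of $d$ (Theorem Sketch 2 and Theorem 9 there). They bound $|W|$ using the margins by which the zero coordinates of the solution satisfy the optimality conditions (Theorem 6 and Corollary 7). They also introduce the Δ-GS-s rule, which prefers coordinates that have been selected before. For small enough Δ, depending on the instance, its working set $W_\Delta$ is the working set $W^\sharp$ of the totally corrective greedy algorithm (Theorem 10, for nondegenerate problems).

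The solution $x^*$, its margins and $W^\sharp$ can all be computed in polynomial time. The set $W_\Delta$, which governs the rate, is defined by an infinite run. How much can be learned about it from the data without carrying out that run? In particular, is there an efficiently computable bound on $|W_\Delta|$ that is small whenever $|W_\Delta|$ is small?

We answer these questions for strongly convex, nondegenerate instances, exact arithmetic, and each fixed rational $\Delta\in(0,1]$. The case $\Delta=1$ is ordinary GCD.

- Deciding whether $W_\Delta=\operatorname{supp}(x^*)$ is EXPTIME-complete, so it provably has no polynomial-time algorithm.
- The set $W_\Delta$ is determined after $\kappa\cdot\mathrm{poly}(\text{size})$ iterations, and no multitape Turing machine determines it in time $\kappa^a\,\mathrm{poly}(\text{size})$ with $a<1$.
- The lower bounds hold under the promise that GCD selects either a constant number of coordinates, all in the support, or all $d$ coordinates. So the answer to the second question is no.

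## 2 Related work

**Greedy selection and screening.** [Nutini et al., 2015] analyze greedy selection through strong convexity in the 1-norm. [Karimireddy et al., 2019] extend this analysis to composite problems, and we use their division of steps into good and bad ones. [Nutini et al., 2022] bound the time that greedy coordinate methods need to identify the active set. For sufficiently incoherent dictionaries and sparse signals, matching pursuit selects only correct atoms [Gribonval and Vandergheynst, 2006]. These works and [Fang et al., 2020] give sufficient conditions and upper bounds. We know of no published lower bound on the cost of finding the working set of a nondegenerate problem. [Bastounis et al., 2023] show that the Lasso support cannot always be computed from inexact input. Our input is exact, and the support is easy to compute.

**Predicting an algorithm.** The closest result is that of [Fearnley and Savani, 2015]: it is PSPACE-complete to decide whether a variable ever enters the basis under Dantzig's simplex rule. It follows work of [Disser and Skutella, 2015] and [Adler et al., 2014]. PSPACE-hardness is also known for the $k$-means method [Roughgarden and Wang, 2016] and for online gradient descent [Chatziafratis et al., 2019]. [Balaji et al., 2019] prove EXPTIME-completeness for finite-horizon value iteration, whose iterates, like ours, can have exponentially many digits.

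We borrow three ideas. Driving a circuit by a clock is the plan of [Fearnley and Savani, 2015]. Rescaling a piecewise-linear program so that it fits into a contraction is in the spirit of [Balaji et al., 2019]. Storing a tape in a Cantor set follows [Siegelmann and Sontag, 1995]. The new part is to realize all of this with one positive definite Hessian, when the order of the updates is chosen by the greedy rule.

## 3 Problem statement

The columns of $A$ have unit norm, so the coordinate-wise smoothness constant is $L=1$. The *score* of coordinate $i$ is

$$
Q_i(x)=\min_{s\in\partial g_i(x_i)}|\nabla_if(x)+s|.
$$

**Algorithm 1 (GCD).** Set $x^0=0$ and $W_0=\emptyset$. For $t=0,1,\dots$, stop if all scores vanish, and otherwise:

1. select a coordinate $i$ and set $W_{t+1}=W_t\cup\{i\}$;
2. set $x_i^{t+1}=\operatorname{prox}_{g_i}(x_i^t-\nabla_if(x^t))$ and keep the other coordinates;
3. if $x_i^{t+1}x_i^t<0$, reset $x_i^{t+1}$ to $0$.

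**Selection rule 1 (Δ-GS-s rule, [Fang et al., 2020]).** *If $\Delta\max_{j\in[d]}Q_j(x^t)^2\ge\max_{j\in W_t}Q_j(x^t)^2$, select a coordinate of largest score in $[d]$. Otherwise select a coordinate of largest score in $W_t$.*

An empty maximum is zero, and ties go to the smallest index. For $\Delta=1$ this is the GS-s rule. The working set is $W_\Delta=\bigcup_tW_t$. Throughout, $\Delta\in(0,1]$ is a fixed rational number.

**Definition 2.** *An instance of (1) is* regular *if its data are rational, $H=A^\top A$ is positive definite with unit diagonal, and $\delta_i>0$ whenever $x_i^*=0$. Here the margin $\delta_i$ is the distance from $-\nabla_if(x^*)$ to the boundary of $\partial g_i(0)$.*

We write $\kappa$ for the condition number of $H$ and "size" for the length of the binary encoding of the data. Convex quadratic programs with rational data can be solved exactly in polynomial time [Kozlov et al., 1980]. This gives $x^*$ and the margins. It also gives $W^\sharp$, because the totally corrective algorithm solves at most $d$ such programs.

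## 4 The complexity of the working set

All results hold both for the Lasso and for NNLS. The proofs are in the appendix. The upper bound follows from the screening argument of [Fang et al., 2020].

**Theorem 3.** *For a regular instance, $W_\Delta=W_t\cup\operatorname{supp}(x^*)$ for some $t\le\kappa\cdot\mathrm{poly}(\mathrm{size})$. The set $W_\Delta$ is computable in time polynomial in $\kappa$ and the size, and hence in exponential time.*

Our main theorem shows that GCD can carry out on the order of $\kappa$ steps of an arbitrary computation before its working set is settled.

**Theorem 4.** *For every deterministic multitape Turing machine $\mathcal M$ there are constants $\tau$ and $\lambda$, depending only on $\mathcal M$ and Δ, and a polynomial-time algorithm with the following property. Given a word, an integer $T\ge1$ in binary and an integer $D\ge1$ in unary, the algorithm outputs a regular NNLS instance, or a regular Lasso instance with penalty $\lambda$, such that:*

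1. *$d=\tau+D$, $|\operatorname{supp}(x^*)|=\tau$, every margin is at least $1/200$, and $\kappa=O(T+D)$;*
2. *if $\mathcal M$ accepts the word within $T$ steps, then $W_\Delta=[d]$;*
3. *if $\mathcal M$ never accepts the word, then $W_\Delta=\operatorname{supp}(x^*)$.*

**Corollary 5.** *Consider regular instances, and measure time on multitape Turing machines.*

1. *Deciding whether $W_\Delta=\operatorname{supp}(x^*)$ is EXPTIME-complete, even in a fixed dimension depending on Δ.*
2. *It cannot be decided in time $\kappa^a\,\mathrm{poly}(\mathrm{size})$ for any $a<1$.*
3. *There is a constant $\tau=\tau(\Delta)$ with the following property. Let $\mathcal U$ be any upper bound on $|W_\Delta|$ that is computable in time $\kappa^a\,\mathrm{poly}(\mathrm{size})$ with $a<1$. Then every dimension $d>\tau$ has an instance with $W_\Delta=\operatorname{supp}(x^*)$, $|W_\Delta|=\tau$ and $\mathcal U\ge d$.*

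## 5 Making GCD compute

A coordinate with a positive margin can enter the working set only while the objective gap is large. The simulation must therefore last exponentially long while the scores barely decrease. We store the computation in very small numbers, which the greedy rule would ignore, and use a slowly decaying *clock* to force their updates. Since the Hessian is symmetric, these numbers also act on the clock, and any error they left there would soon be larger than the data. The main task is to cancel this action exactly.

### 5.1 A recurrence with small coefficients

Write $(\cdot)_+=\max\{\cdot,0\}$. After a standard recoding, which changes $T$ by a constant factor, we may assume that $\mathcal M$ has binary tapes with blank symbol $0$ and that its halting states are absorbing.

**Lemma 6.** *There is an integer $P\ge2$ with the following property. For every rational $\varepsilon\in(0,\frac12)$ there are rationals $K_{\nu,\ell}$, $P$-periodic in $\nu$, with $\sum_\ell|K_{\nu,\ell}|\le\varepsilon$. From an input word one can compute in polynomial time a $P$-periodic rational sequence $u_\nu$ such that the solution of*

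$$
\zeta_\nu=\Big(u_\nu+\sum_{\ell=1}^{2P-1}K_{\nu,\ell}\,\zeta_{\nu-\ell}\Big)_+\quad(\nu\ge0),\qquad \zeta_\nu=0\quad(\nu<0) \tag{2}
$$

*satisfies the following for all $q\ge0$: the difference $\zeta_{qP+P-1}-\zeta_{qP+P-2}$ is positive if $\mathcal M$ accepts within $q$ steps, and negative otherwise.*

Multiplying $u$ by a positive number preserves this conclusion, and $0\le\zeta_\nu\le2\|u\|_\infty$.

### 5.2 The core

We specify a problem by its *residual* $r(x)=r(0)-Hx$, the negative gradient of $F$ on the positive orthant. For NNLS,

$$
Q_i=\begin{cases}|r_i|&\text{if }x_i>0,\\ (r_i)_+&\text{if }x_i=0,\end{cases}\qquad\text{and the update is }\ x_i\leftarrow(x_i+r_i)_+ . \tag{3}
$$

Appendix A constructs $A$ and $b$ from the residual and shows when (3) also describes the Lasso.

Put

$$
n=4P,\quad N=201n,\quad \alpha=0.01002,\quad c=0.501,\quad X=100\alpha=1.002,\quad\rho=1-\eta,
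$$

where $\eta>0$ is a small rational. The core has variables $\xi=(y,z,w)$: a clock $y\in\mathbb R^N$, *units* $z\in\mathbb R^n$, and a *trigger* $w\in\mathbb R$. Clock indices are read modulo $N$ and unit indices modulo $n$. We write $e_i$ for coordinate vectors, $\mathbf 1$ for all-ones vectors, and $\mathbf 1_y=(\mathbf 1,0,0)$.

**Units.** Define the symmetric matrix $G$ by

$$
G_{jj}=1,\qquad G_{j,j+2P}=c,\qquad G_{j,j-\ell}=G_{j-\ell,j}=-K_{j,\ell}\quad(1\le\ell<2P).
$$

Unit $j+2P$ is the *partner* of unit $j$.

**Clock.** The $k$-th clock update, called *tick* $k$, is meant to add $\rho^k$ to $y_k$. Set

$$
\hat y(k)=\sum_{k'\ge k}\rho^{k'}e_{k'},\qquad \hat y=\hat y(0)-y .
$$

After $k$ such ticks $\hat y=\hat y(k)$. Note that $\hat y(k+N)=\rho^N\hat y(k)$ and $\eta\mathbf 1^\top\hat y(k)=\rho^k$.

*Slot* $\nu$ contains the ticks $k=201\nu+l$ with $0\le l\le200$. Such a tick is *raising* if $l<100$, *idle* if $l=100$, and *lowering* if $l>100$. Define the columns of $B\in\mathbb R^{n\times N}$ and the entries of $v\in\mathbb R^N$ by

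$$
(B_k,\,v_k)=\begin{cases}(\alpha a_\nu e_\nu,\ 0)&\text{raising},\\(0,\ 0)&\text{idle},\\(-\alpha Ge_\nu,\ \alpha u_\nu)&\text{lowering}.\end{cases}
$$

**Residual.** Let $\gamma=\frac1{10}(e_{201P}-\mathbf 1/N)+\chi\eta\mathbf 1\in\mathbb R^N$. The core residual is

$$
\begin{aligned}
R_y&=C\hat y+B^\top z+v-w\gamma,\\
R_z&=u-Gz-B\hat y+\varepsilon w(e_{P-1}-e_{P-2}),\\
R_w&=\gamma^\top\hat y+\varepsilon(z_{P-1}-z_{P-2})-w .
\end{aligned} \tag{4}
$$

The matrix $C$ will be symmetric with unit diagonal. Hence $R(\xi)=R(0)-M\xi$, where $M$ is symmetric with unit diagonal. We take $C$ close to

$$
C^\circ=I-\frac{Z+Z^\top}{4}-\frac{\mathbf 1\mathbf 1^\top-I}{2(N-1)},
$$

where $Z$ is the cyclic shift. With $X_\nu=\alpha\sum_{l=101}^{200}\rho^{201\nu+l}$, we tune $a_0,\dots,a_{n-1}$, $C$ and $\chi$ so that

$$
\big(B\hat y(201\nu+201)\big)_\nu=0\quad\text{for all }\nu, \tag{5}
$$

$$
\big(C\hat y(k)\big)_k=\begin{cases}\rho^k+\alpha X_\nu&\text{if $k$ is a lowering tick of slot }\nu,\\ \rho^k&\text{otherwise,}\end{cases} \tag{6}
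$$

$$
\gamma^\top\hat y(k)=\rho^k\quad\text{if }k\equiv201P \pmod N. \tag{7}
$$

**Lemma 7.** *Let $\varepsilon$, and then $\eta$, be sufficiently small. Rational parameters satisfying (5)–(7) can be computed in polynomial time, with $a_j=(G\mathbf 1)_j+O(\eta)$, $C=C^\circ+O(\eta)$ and*

$$
\gamma^\top\hat y(k)=\rho^k\Big(1-\frac{(201P-k)\bmod N}{10N}+O(\eta)\Big). \tag{8}
$$

*Moreover $\mathbf 1_y^\top M\mathbf 1_y\ge N^2\eta/3$ and $M=M^\circ+O(\eta)$, where $M^\circ$ is a fixed rational matrix. All entries of $M^\circ$ are at least $-1/3$, $M^\circ\mathbf 1_y=0$, and $\xi^\top M^\circ\xi\ge0.15\|\xi\|_2^2$ for $\xi\perp\mathbf 1_y$.*

**Lemma 8.** *Let $\varepsilon$ be sufficiently small in terms of $P$, let $\sigma\in(0,\frac12)$, let $\eta$ be sufficiently small in terms of $P,\varepsilon,\sigma$, and let $\|u\|_\infty\le\eta^2$. Run (3) on the core from $\xi=0$ with the GS-s rule, and let $k$ be the number of ticks made so far. As long as $\rho^k\ge\sigma$ and the trigger has not been selected:*

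1. *$\hat y=\hat y(k)$ and $\|R\|_\infty\le2\rho^k$. The largest score is at least $\rho^k$ and is attained by one coordinate only.*
2. *The trigger is selected next exactly when a slot $qP+P-1$ has just been completed, $4$ divides $q$, and $\mathcal M$ accepts within $q$ steps. Immediately after that update, $\|R\|_\infty\le0.91\rho^k$.*

In slot $\nu$ the clock lifts unit $\nu$, erases its partner, and lets unit $\nu$ fall to exactly $\zeta_\nu$. The trigger turns the sign of a tiny number into a drop of the largest score from $\rho^k$ to at most $0.91\rho^k$.

To prove Theorem 4 we add three kinds of coordinates. *Decoys* lie outside the support and enter the working set only during that drop. *Starters* bring the core into the working set before the simulation begins, which handles $\Delta<1$. One *lifter* moves the solution so that the instance is nondegenerate.

## 6 Conclusion

For every fixed Δ, finding the working set of GCD is provably harder in the worst case than solving the optimization problem, even under strong convexity and nondegeneracy. Efficiently computable screening bounds must therefore be vacuous on some instances that GCD screens perfectly. Our instances rely on exact arithmetic, and the constant $\tau$ is large. We do not know the complexity of the working set after a random perturbation of the data, nor the least dimension in which the problem is hard.

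# Appendix

## A Preliminaries

Let $\mu$ be the least eigenvalue of $H$ and let $\omega=\sqrt\Delta$. We use three consequences of Selection rule 1.

- The selected coordinate has score at least $\omega\max_jQ_j$.
- Its score is at least every score in $W_t$.
- If it lies outside $W_t$, it has the largest score overall, and every score in $W_t$ is at most $\omega$ times its score.

Optimality of $x^*$ gives

$$
F(x)-F(x^*)\ge\tfrac12(x-x^*)^\top H(x-x^*). \tag{9}
$$

**Lemma 9 (after [Karimireddy et al., 2019] and [Fang et al., 2020]).** *If $H$ is positive definite with unit diagonal, then $F(x^t)$ is non-increasing and*

$$
F(x^t)-F(x^*)\le(1-\Delta\mu/d)^{\lceil t/2\rceil}\,\big(F(0)-F(x^*)\big).
$$

*In particular, $\operatorname{supp}(x^*)\subseteq W_\Delta$.*

*Proof.* Call a step bad if it moves a nonzero coordinate to zero, and good otherwise. A bad step does not increase $F$, by convexity along that coordinate. A good step decreases $F$ by $Q_i^2/2\ge\Delta\max_jQ_j^2/2$. Strong convexity gives $F(x)-F(x^*)\le d\max_jQ_j(x)^2/(2\mu)$. Before each bad step, the previous step on the same coordinate was good, so at least $\lceil t/2\rceil$ of the first $t$ steps are good. This proves the bound. The last claim follows because $x^t\to x^*$. □

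**From a residual to an instance.** Let $H$ be rational and positive definite with unit diagonal, and let $r(0)$ be rational. Gaussian elimination writes $H$ as a combination of rational rank-one matrices $hh^\top$ with positive rational weights. A weight $m/m'=mm'/m'^2$ is a sum of $O(\log(2mm'))$ rational squares, because each power of two is a sum of at most two squares. Hence a rational $A$ with $A^\top A=H$ can be computed in polynomial time.

Put $b=AH^{-1}(r(0)+\lambda\mathbf 1)$, with $\lambda=0$ for NNLS. Then $\nabla f=-r-\lambda\mathbf 1$. This gives (3) for NNLS. For the Lasso it gives (3) at every $x\ge0$ with $\|r(x)\|_\infty\le2\lambda$.

## B Proof of Theorem 3

*Proof.* Compute $x^*$. If it has no zero entry, then $W_\Delta=[d]$ by Lemma 9. Otherwise let $\delta$ be the least margin, a rational of polynomial length. Run GCD until $F(x^t)-F(x^*)<\delta^2/2$. Since $1/\mu\le\kappa$, Lemma 9 bounds the number of iterations by $\kappa\cdot\mathrm{poly}(\text{size})$.

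For this and every later iterate $x$, the Cauchy–Schwarz inequality, $H_{ii}=1$ and (9) give

$$
|\nabla_if(x)-\nabla_if(x^*)|\le\big((x-x^*)^\top H(x-x^*)\big)^{1/2}<\delta .
$$

So a coordinate outside $W_t\cup\operatorname{supp}(x^*)$ keeps score zero and is never selected. With Lemma 9, this gives $W_\Delta=W_t\cup\operatorname{supp}(x^*)$.

Let $m$ be a common denominator of $H$, $A^\top b$ and $\lambda$. Then $m^tx^t$ is integral, and $x^t$ is bounded by (9). The run therefore takes time polynomial in $t$ and the size. Finally, $\det H\ge m^{-d}$ and $\|H\|_2\le d$, so $\kappa\le(md)^d$. □

## C Proof of Lemma 6

*Proof.* Split each tape at its head into two stacks, and encode a stack $b_1b_2\dots$ by $s=\sum_i2b_i3^{-i}$. Its top bit is $(3s-1)_+-(3s-2)_+$. Pushing $b$ gives $(s+2b)/3$, and popping gives $3s-2b_1$.

A configuration is a vector $V$ with entries in $[0,1]$: the constant $1$, the indicators of the states, and the stack codes. Its *mode* consists of the state and all top bits. In mode $\pi$ the next configuration is $E_\pi V$ for a rational matrix $E_\pi$. The number $m_\pi$ of items in which the mode of $V$ differs from $\pi$ is a linear function of $V$ and its top bits. For a large constant $\Lambda$, the next configuration is therefore

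$$
\sum_\pi\big(E_\pi V-\Lambda m_\pi\mathbf 1\big)_+ . \tag{10}
$$

Arrange the computation in rounds of a fixed length $P$. Round $q$ starts with two reserved vectors $U_q,U_q'$ of the same length as $V$. It then lists, in this order:

- the entries of the configuration $V_q$ after $q$ steps;
- the two positive parts that give each top bit;
- the entries of the summands in (10);
- one minus the indicator of acceptance in $V_q$, and then that indicator.

Apart from $V_0$, each listed number is the positive part of a homogeneous linear function of earlier numbers in the same or the previous round. Constants are supplied by the first entry of $V_q$. All lags are less than $2P$.

Multiply the listed number in position $\nu$ by $\theta^\nu$, for a small rational $\theta>0$. This multiplies each coefficient of lag $\ell$ by $\theta^\ell$ and preserves periodicity. Exactly one of the last two numbers of each round is positive, so their difference has the required sign.

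It remains to supply $V_0$. Let $U_q=(\bar u)_+$ and $U'_q=(\theta U_{q-1})_+$, where $\theta^2\bar u$ is the rescaled $V_0$. Add $\theta(\theta U_q-U_q')$ to the linear function that defines $V_q$. This term equals $\theta^2\bar u$ for $q=0$ and vanishes afterwards. We obtain a recurrence (2) whose only constant terms are the entries of $\bar u$. Its coefficients are $O(\theta)$, so a small $\theta$ completes the proof. □

## D Proof of Lemma 7

*Proof.* **The identity (5).** By periodicity, (5) says that $\sum_k\rho^k(B_k)_\nu=0$, where the sum runs over the $N$ ticks that end with slot $\nu$. This holds for

$$
a_j=\sum_{\ell=0}^{n-1}\rho^{101-201\ell}\,G_{j,j-\ell}=(G\mathbf 1)_j+O(\eta).
$$

**The identity (6).** Let $\pi_k=\alpha X_\nu/\rho^k$ for a lowering tick $k$ of slot $\nu$, and $\pi_k=0$ otherwise. These numbers are non-negative, bounded and periodic in $k$. Condition (6) is the system

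$$
\sum_{\ell=0}^{N-1}C_{i,i+\ell}\,\rho^\ell=(1-\rho^N)(1+\pi_i),\qquad 0\le i<N. \tag{11}
$$

The rows of $C^\circ$ sum to zero, so $C^\circ$ satisfies (11) up to $O(\eta)$.

At $\rho=1$ the left side of (11) is the vector of row sums. This linear map is onto even on symmetric matrices with zero diagonal, since weights $\frac12,\frac12,-\frac12$ on a triangle give a coordinate vector. Fix an $N$-dimensional rational subspace of such matrices on which the map is invertible. For $\rho$ near $1$ it remains invertible there, with bounded inverse. Solving one linear system thus gives $C=C^\circ+O(\eta)$.

**The identities (7) and (8).** With $\ell=(201P-k)\bmod N$,

$$
\frac{\gamma^\top\hat y(k)}{\rho^k}=\frac1{10}\Big(\frac{\rho^\ell}{1-\rho^N}-\frac1{N\eta}\Big)+\chi=\frac{(N-1)/2-\ell}{10N}+\chi+O(\eta).
$$

Choose $\chi$ so that this equals $1$ at $\ell=0$. Then $\chi=O(1)$, and (7) and (8) hold.

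**Curvature along $\mathbf 1_y$.** Let $\Sigma=\mathbf 1^\top C\mathbf 1=\mathbf 1_y^\top M\mathbf 1_y$, and sum (11) over $i$. Because $C$ is symmetric, for $\ell\ge1$ we may replace $\rho^\ell$ by $(\rho^\ell+\rho^{N-\ell})/2=1-N\eta/2+O(\eta^2)$. Hence

$$
N+(\Sigma-N)(1-N\eta/2)\ge N^2\eta-O(\eta^2).
$$

This gives $\Sigma\ge N^2\eta/3$ for small $\eta$.

**The limit matrix.** Let a circle denote the limit as $\eta\to0$. The estimates above give $M=M^\circ+O(\eta)$. We have $C^\circ\mathbf 1=0$, $B^\circ\mathbf 1=X(G\mathbf 1-G\mathbf 1)=0$ and $\mathbf 1^\top\gamma^\circ=0$. So $M^\circ\mathbf 1_y=0$.

Now set $K=0$ and $\varepsilon=0$, which changes $M^\circ$ by $O(\varepsilon)$. All entries are then at least $-0.26$. The diagonal blocks satisfy $C^\circ\succeq\frac12I$ on $\mathbf 1^\perp$ and $G\succeq0.499I$. The other blocks satisfy $\|\gamma^\circ\|_2\le0.1$ and

$$
\|B^\circ\|_2^2=100\alpha^2\,\big\|(1+c)^2I+G^2\big\|_2=200\alpha^2(1+c)^2<0.213^2 .
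$$

On $\mathbf 1_y^\perp$ the quadratic form is therefore at least $(0.499-0.213-0.1)\|\xi\|_2^2=0.186\|\xi\|_2^2$. The remaining claims follow for small $\varepsilon$. □

## E Proof of Lemma 8

*Proof.* We show by induction that slot $\nu$ starts with

$$
\hat y=\hat y(201\nu),\qquad w=0,\qquad z_{\nu-\ell}=\zeta_{\nu-\ell}\quad(1\le\ell\le2P),
$$

and with all other units, including unit $\nu$, equal to zero. We also show that it consists of the following updates:

1. the 100 raising ticks;
2. unit $\nu$;
3. the idle tick and the 100 lowering ticks;
4. the partner $\nu-2P$, if its value is positive;
5. unit $\nu$ again.

The starting condition holds for $\nu=0$. We first compute the effect of this schedule exactly, and then check that the greedy rule follows it.

**The values.** Let $\beta(k)=-B\hat y(k)$, so that $\beta(k+1)=\beta(k)+\rho^kB_k$ and $R_z=u-Gz+\beta(k)$. By (5), $\beta_\nu$ vanishes after the lowering ticks. It therefore equals $X_\nu$ between the raising and the lowering ticks.

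At a raising tick $z_\nu=0$, and at the idle tick $B_k=0$. In both cases (6) shows that clock coordinate $k$ has residual exactly $\rho^k$.

Update 2 has a positive residual, by the table below, and so makes that residual zero. From then until the last lowering tick, $(u-Gz)_\nu=-X_\nu$. The residual at a lowering tick is therefore

$$
\rho^k+\alpha X_\nu+\alpha(u-Gz)_\nu=\rho^k .
$$

Thus every tick adds exactly $\rho^k$, whatever data the units hold.

In update 4 the partner has value at most $2\eta^2$ and, by the table, residual below $-\rho^k$. It is set to zero. Since $\beta_\nu$ is now zero, update 5 gives

$$
z_\nu=\Big(u_\nu-\sum_{j\ne\nu}G_{\nu j}z_j\Big)_+=\zeta_\nu .
$$

This is the starting condition of slot $\nu+1$.

**The order.** At every point of the schedule the next clock coordinate has residual exactly $\rho^k$. We have seen this when a tick is due. When update 2 is due, the next tick is idle. When update 4 or 5 is due, the next tick raises unit $\nu+1$, which is zero.

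Divide all residuals by $\rho^k$. By (5), each $\beta_j(k)$ is a sum of fewer than $N$ increments, counted from the last end of a slot of unit $j$; negative tick indices are allowed here. By Lemma 7, the normalized residuals therefore differ from the values below by $O(\varepsilon+\eta+\eta^2/\sigma)$, with a constant depending only on $P$.

| Moment in slot $\nu$ | Unit $\nu$ | Partner |
|---|---|---|
| after $l$ raising ticks, before update 2 | $-cX+(1+c)\alpha l$ | $0$ |
| after update 2 and $l$ lowering ticks | $-\alpha l$ | $-cX-c\alpha l$ |
| after update 5 | $0$ | $-cX$ |

Every other unit has normalized residual $0$ or $-cX$.

Consider a clock coordinate $i$ whose next tick is $k_i>k$. Then

$$
(C\hat y(k))_i=(C\hat y(k_i))_i+\sum_{k\le k'<k_i}C_{ik'}\rho^{k'} .
$$

The off-diagonal entries in a row of $C^\circ$ are negative and sum to $-1$. The sum above includes the entry for the predecessor of $i$, which is below $-\frac14$. By (6), the first term and $(B^\top z+v)_i$ together have normalized value in $[1,\,1+(1+c)\alpha X]$. So coordinate $i$ has normalized residual in $[0,0.77]$.

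By (8), the trigger has normalized residual in $[0.9,\,1-\frac1{10N}]$, unless $k\equiv201P\pmod N$, when it is $1$.

For $l\le99$ all table entries are less than $1$ in absolute value, the largest being $c(2X-\alpha)<0.999$. So the next tick has the largest score. After 100 raising ticks, unit $\nu$ has the largest score, $X=1.002$. After 100 lowering ticks, the partner has score $2cX>1.004$ if it is positive and score zero otherwise, while unit $\nu$ has score $X$. Hence updates 4 and 5 occur in that order. These comparisons are strict and there are finitely many of them, so they persist for small $\varepsilon$ and $\eta$.

One comparison remains: the trigger against the next tick, after update 5, when $k\equiv201P\pmod N$. The completed slot is then $\nu=qP+P-1$ with $4\mid q$. By (7), the trigger has residual exactly

$$
\rho^k+\varepsilon(\zeta_\nu-\zeta_{\nu-1}).
$$

By Lemma 6 this exceeds $\rho^k$ if $\mathcal M$ accepts within $q$ steps, and is less than $\rho^k$ otherwise.

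If the trigger is selected, its own residual becomes zero and $R_y$ changes by $-w\gamma$. Up to the same error as before, the next clock coordinate drops to $0.9+\frac1{10N}$, and every other normalized residual is below $0.78$ in absolute value. Hence $\|R\|_\infty\le0.91\rho^k$. □

## F Proof of Theorem 4

*Proof.* **Step 1: the instance.** Fix a rational $\tilde\omega$ with $\tilde\omega/\omega\in[0.99,1.01]$, and let $\vartheta=0.95/\tilde\omega$. Then $0.94\le\omega\vartheta\le0.96$. Let $m=N+n+1$ be the number of core coordinates.

We choose rational constants in this order: $\varepsilon\le1/(8m)$ small, $\sigma$ small, an integer $J$ large, and an integer $C_0$ large. They depend only on $\mathcal M$ and Δ. Put $\eta=1/(C_0(T+D))$, and scale $u$ so that $\|u\|_\infty\le\eta^2$.

We add auxiliary coordinates $p$, namely the lifter and the starters, and decoys $s\in\mathbb R^D$. An auxiliary coordinate $a$ has a *bid* $h_a$ and a direction $\Psi_a\in\mathbb R^m$, which is a column of $\Psi$. The full residual is

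$$
\begin{aligned}
r_\xi&=R(\xi)+M\Psi p-\vartheta\eta(\mathbf 1^\top s)\mathbf 1_y,\\
r_p&=h-p+\Psi^\top M\xi,\\
r_s&=(\vartheta\eta\,\mathbf 1^\top\hat y-0.01)\mathbf 1-s .
\end{aligned} \tag{12}
$$

Its Hessian $H$ is symmetric with unit diagonal.

The lifter $p_0$ has direction $\varepsilon\mathbf 1$ and bid $\sigma/4-\varepsilon\mathbf 1^\top R(0)$. Its residual is

$$
\sigma/4-p_0-\varepsilon\mathbf 1^\top R(\xi). \tag{13}
$$

To define the starters, order the core coordinates with the clock last. Give them fixed rational scales $S_i\ge1000/\omega$, each half of the previous one. For a core coordinate $i$ define $\varphi^i\in\mathbb R^m$ by $\varphi^i_i=1$ and, for $j\ne i$,

$$
\varphi^i_j=\begin{cases}0&\text{if $j$ is a clock coordinate and $i$ is not},\\ \min\{M^\circ_{ji},0\}&\text{otherwise.}\end{cases}
$$

The clock part of $\varphi^i$ is zero or a column of $C^\circ$, so $\varphi^i\perp\mathbf 1_y$. By Lemma 7 there is a fixed rational $\psi^i$ with $M^\circ\psi^i=\varphi^i$.

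Coordinate $i$ has three groups of $J$ starters. Writing $S=S_i$, their bids are $S$, $0.9S$ and $0.8S$, and their *shifts* are

$$
\theta_1=2S,\qquad\theta_2=-2S-2\tilde\omega S,\qquad\theta_3\in[0,3S].
$$

The value of $\theta_3$ is fixed in Step 3. A starter with bid $h_a$ and shift $\theta$ has direction $\Psi_a=\theta\psi^i/(Jh_a)$. The number of core and auxiliary coordinates is the constant $\tau=m+3Jm+1$.

**Step 2: conditioning.** We have $\|M\Psi\|_2=O(\varepsilon)+O(J^{-1/2})$, and the block that couples the decoys to the clock has norm $\vartheta\eta\sqrt{ND}$. Let $e=\mathbf 1_y/\sqrt N$, extended by zeros. By Lemma 7,

$$
e^\top He\ge N\eta/3,\qquad\|He\|_2=O(\eta\sqrt D),\qquad x^\top Hx\ge0.1\|x\|_2^2\quad(x\perp e).
$$

Since $\eta D\le1/C_0$, we have $(N\eta/3-\eta)(0.1-\eta)\ge\|He\|_2^2$ for large $C_0$. Hence $H\succeq\eta I$. Also $\|H\|_2=O(1)$, so $\kappa=O(T+D)$.

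Appendix A now gives an instance of (1). In the parts of the run that we follow update by update, all residuals are bounded by a constant. We take $\lambda\ge1$ above that constant, so that (3) applies to the Lasso as well.

**Step 3: the start-up.** We claim that the run begins with one stage for each core coordinate $i$, in the chosen order. The stage selects $i$, selects each of its starters once, and selects nothing else. It begins and ends with $\xi=0$ and $\Psi p=0$.

During the stage we maintain, with $S=S_i$,

$$
\xi=\xi_ie_i,\qquad\Psi p=\Theta\psi^i,\qquad0\le\xi_i\le2.2S,\qquad-2.1\omega S\le\Theta\le2.1S. \tag{14}
$$

Since $\|R(0)\|_\infty\le2$, the core residual equals $\Theta\varphi^i-\xi_iM^\circ e_i$ up to an error of at most $3$ in each entry. In particular, $r_i$ is within $3$ of $\Theta-\xi_i$. A starter has score $h_a+O(1/J)$ before its update and $O(1/J)$ afterwards. So while a starter of this stage remains, the selected coordinate has score at least $0.79\omega S$, and at least $0.79S$ if it is new.

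This excludes the used starters and those of later stages. It excludes the lifter, by (13), and the decoys, whose scores are at most $\vartheta$. If $i$ is not a clock coordinate, it also excludes the clock coordinates, which are new and have scores at most $2.2S/3+3$.

Any other core coordinate $j\ne i$ has value zero and satisfies $M^\circ_{ji}\ge\varphi^i_j\ge-\frac13$. Its score is therefore at most

$$
\tfrac13(\xi_i-\Theta)_++3 .
$$

If $\xi_i=0$, this is at most $0.7\omega S+3<0.79\omega S$. If $\xi_i>0$, then $i\in W_t$ has score at least $\xi_i-\Theta-3$. This exceeds the score of $j$ whenever the latter reaches $0.79\omega S\ge790$. In neither case is $j$ selected.

Hence only $i$ and its unused starters are selected, and the groups are used in order. Each starter adds $\theta/J+O(J^{-2})$ to $\Theta$. Each update of $i$ sets $\xi_i$ to within $3$ of $\Theta_+$. So (14) persists through the first two groups.

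Before the last starter of the first group is selected, $\Theta\ge1.9S$. If $i$ were still outside $W_t$, its score would exceed that starter's score, which is impossible. So $i$ has entered the working set.

After the second group, $\Theta=-2\tilde\omega S+O(1/J)$. We define $\theta_3$ to be exactly the negative of this value. This is not circular. Up to that point, the third group and all later starters are zero and never have the largest score, so their shifts do not affect the run. Coordinate $i$ is never selected twice in a row, so the stage has $O(J)$ steps. The reduction can therefore compute $\theta_3$ by simulation.

When the first starter of the third group is selected, every score in $W_t$ is at most $0.81\omega S$. If $\xi_i$ were positive, its score would be at least $1.9\omega S-3$. So $\xi_i=0$. From then on $\Theta\le0$, so coordinate $i$ has score at most $3$ and $\xi$ stays zero. Each remaining starter takes exactly the value $0.8S$, and $\Theta$ rises to exactly $0$. This proves the claim. It also shows that $\theta_1+\theta_2+\theta_3=O(1/J)$.

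**Step 4: the solution.** Solve $r_\xi=0$ and $r_p=0$ with $s=0$, and put $\Gamma=\Psi p$. Then

$$
\xi=M^{-1}R(0)+\Gamma,\qquad p=h+\Psi^\top(R(0)+M\Gamma).
$$

Summed over the starters, both $\sum_ah_a\Psi_a$ and $\sum_a\Psi_a\Psi_a^\top$ are $O(1/J)$. Therefore

$$
\Gamma=\varepsilon p_0\mathbf 1+O\big((1+\|\Gamma\|_2)/J\big),\qquad p_0=\sigma/4+\varepsilon\mathbf 1^\top M\Gamma .
$$

For small $\varepsilon$ and large $J$ it follows that $\Gamma$ is bounded and $p_0\ge\sigma/8$. It also follows that every entry of $\Gamma$ is at least $\varepsilon\sigma/16$, and that every starter equals $h_a+O(1/J)>0$.

At $\bar\xi=(\hat y(0),0,0)\ge0$ the core residual is $(v,u,0)=O(\eta^2)$. As $M\succeq\eta I$, this gives $M^{-1}R(0)=\bar\xi+O(\eta)$. So $\xi>0$ and $\hat y=O(1)$, and every decoy has residual $-0.01+O(\eta)$.

This point satisfies the optimality conditions, so it is $x^*$. Its support $\mathcal S$ consists of the $\tau$ core and auxiliary coordinates, and its margins are $0.01+O(\eta)$. This proves part 1.

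**Step 5: the simulation.** After the start-up, all core coordinates are in $W_t$, $\xi=0$, and $r_\xi=R(\xi)$. Suppose that the core has followed Lemma 8 up to a point with $\rho^k\ge\sigma$. The other scores are then bounded as follows.

- The starters have scores $O(1/J)\le\rho^k/2$, because $M\xi=R(0)-R(\xi)$ is bounded.
- The lifter has score at most $\rho^k/2$, by (13).
- Each decoy has score $(\vartheta\rho^k-0.01)_+$, and $\omega$ times this is at most $0.96\rho^k$.

Before the trigger is selected, the largest core score is at least $\rho^k$. So Selection rule 1 picks the core coordinate of largest score, and the run continues to follow Lemma 8.

**Step 6: acceptance.** Suppose that $\mathcal M$ accepts within $T$ steps. For large $C_0$ we have $\rho^k\ge\frac12$ for all $k\le201P(T+4)$. By Lemma 8, the trigger is selected at one of these values of $k$.

All scores other than those of the decoys are then at most $0.91\rho^k$. On the other hand, $\omega$ times the score of a decoy is at least $0.94\rho^k-0.01\ge0.92\rho^k$. So a decoy is selected.

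Its update makes its own residual zero, changes each clock residual by at most $\vartheta^2\eta$, and changes no other residual. For large $C_0$ we have $D\vartheta^2\eta<0.01\rho^k$. Hence all $D$ decoys are selected in succession. With Lemma 9, this gives $W_\Delta=[d]$ and proves part 2.

**Step 7: no acceptance.** Suppose that $\mathcal M$ never accepts. By Step 5, the run reaches an iterate $x^t\ge0$ with $\sigma\le\rho^k\le2\sigma$ without selecting a decoy. At this iterate the residual on the support satisfies

$$
\|r_{\mathcal S}\|_2\le4\sigma\sqrt{m+1}+O(J^{-1/2}).
$$

We choose $\sigma$ and $J$ so that $\vartheta\sqrt N\,\|r_{\mathcal S}\|_2\le1/200$.

The vector $x^t-x^*$ is supported on $\mathcal S$, so

$$
F(x^t)-F(x^*)=\tfrac12r_{\mathcal S}^\top H_{\mathcal S\mathcal S}^{-1}r_{\mathcal S}\le\frac{\|r_{\mathcal S}\|_2^2}{2\eta}.
$$

By monotonicity and (9), this and every later iterate $x$ satisfy $\|x-x^*\|_2\le\|r_{\mathcal S}\|_2/\eta$. By (12), the residual of a decoy that is still zero then differs from its value at $x^*$ by at most

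$$
\vartheta\eta\sqrt N\cdot\|r_{\mathcal S}\|_2/\eta\le1/200 .
$$

That residual stays in $(-0.02,0)$, so the decoy keeps score zero and is never selected. With Lemma 9, this gives $W_\Delta=\mathcal S$ and proves part 3. □

## G Proof of Corollary 5

*Proof.* Membership in EXPTIME is Theorem 3. For hardness, let $\mathcal M$ decide an EXPTIME-complete language in time $T=2^{\mathrm{poly}(\ell)}$ on words of length $\ell$. Theorem 4 with $D=1$ reduces the complement of this language to our problem in dimension $\tau+1$. EXPTIME is closed under complement, which proves part 1.

For the other parts we use the time hierarchy theorem [Hennie and Stearns, 1966]. If $T_2$ is time-constructible and $T_1\log T_1=o(T_2)$, then some language is decidable by a multitape machine in time $O(T_2)$ but not in time $O(T_1)$. Take $T_2=2^\ell$ and $T_1=2^\ell/\ell^2$. Let $\mathcal M$ decide such a language in time $O(2^\ell)$, and let $\tau$ be its constant from Theorem 4.

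Fix $d>\tau$ and put $D=d-\tau$. The instances of Theorem 4 then have size $\mathrm{poly}(\ell)$ and $\kappa=O(2^\ell)$. For $a<1$, time $\kappa^a\,\mathrm{poly}(\text{size})$ is thus $O(2^\ell/\ell^2)$. This proves part 2.

In part 3, accepted words give $\mathcal U\ge|W_\Delta|=d$. If every rejected word gave $\mathcal U<d$, then computing $\mathcal U$ would decide the language in time $O(2^\ell/\ell^2)$. So some rejected word gives $\mathcal U\ge d$. Its instance has $W_\Delta=\operatorname{supp}(x^*)$ and $|W_\Delta|=\tau$. □

## References

[Adler et al., 2014] Adler, I., Papadimitriou, C., and Rubinstein, A. (2014). On simplex pivoting rules and complexity theory. In *Proceedings of IPCO*.

[Balaji et al., 2019] Balaji, N., Kiefer, S., Novotný, P., Pérez, G. A., and Shirmohammadi, M. (2019). On the complexity of value iteration. In *Proceedings of ICALP*.

[Bastounis et al., 2023] Bastounis, A., Cucker, F., and Hansen, A. C. (2023). When can you trust feature selection? I: A condition-based analysis of LASSO and generalised hardness of approximation. arXiv:2312.11425.

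[Chatziafratis et al., 2019] Chatziafratis, V., Roughgarden, T., and Wang, J. R. (2019). On the computational power of online gradient descent. In *Proceedings of COLT*.

[Disser and Skutella, 2015] Disser, Y. and Skutella, M. (2015). The simplex algorithm is NP-mighty. In *Proceedings of SODA*.

[Fang et al., 2020] Fang, H., Fan, Z., Sun, Y., and Friedlander, M. P. (2020). Greed meets sparsity: Understanding and improving greedy coordinate descent for sparse optimization. In *Proceedings of AISTATS*, PMLR 108, pages 434–444.

[Fearnley and Savani, 2015] Fearnley, J. and Savani, R. (2015). The complexity of the simplex method. In *Proceedings of STOC*. arXiv:1404.0605.

[Gribonval and Vandergheynst, 2006] Gribonval, R. and Vandergheynst, P. (2006). On the exponential convergence of matching pursuits in quasi-incoherent dictionaries. *IEEE Transactions on Information Theory*, 52(1).

[Hennie and Stearns, 1966] Hennie, F. C. and Stearns, R. E. (1966). Two-tape simulation of multitape Turing machines. *Journal of the ACM*, 13(4).

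[Karimireddy et al., 2019] Karimireddy, S. P., Koloskova, A., Stich, S. U., and Jaggi, M. (2019). Efficient greedy coordinate descent for composite problems. In *Proceedings of AISTATS*, PMLR 89, pages 2887–2896.

[Kozlov et al., 1980] Kozlov, M. K., Tarasov, S. P., and Khachiyan, L. G. (1980). The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20(5).

[Nutini et al., 2015] Nutini, J., Schmidt, M., Laradji, I. H., Friedlander, M. P., and Koepke, H. (2015). Coordinate descent converges faster with the Gauss-Southwell rule than random selection. In *Proceedings of ICML*, pages 1632–1641.

[Nutini et al., 2022] Nutini, J., Laradji, I., and Schmidt, M. (2022). Let's make block coordinate descent converge faster: Faster greedy rules, message-passing, active-set complexity, and superlinear convergence. *Journal of Machine Learning Research*, 23.

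[Roughgarden and Wang, 2016] Roughgarden, T. and Wang, J. R. (2016). The complexity of the $k$-means method. In *Proceedings of ESA*.

[Siegelmann and Sontag, 1995] Siegelmann, H. T. and Sontag, E. D. (1995). On the computational power of neural nets. *Journal of Computer and System Sciences*, 50(1).
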